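# Accessibility Is Local: Separable Minimax Designs for Reduced Statistical Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a reduced experiment keeps the precision of full observation depends on what is measured, and the best choice of measurements may be random and sequential. We determine the minimax risk over all such choices for an additive target, when independent strata are tied together by one additive parameter budget. Channels, prices and target contributions may differ between strata. No linearity, convexity or asymptotic normality is assumed. Up to universal constants in error, price and budget, the risk under absolute or quadratic loss is determined by a sum of single-stratum bias–variance values. It is attained by sampling the strata independently and adding their estimates. This gives a necessary and sufficient criterion for accessibility. For Gaussian sequences on a Sobolev ball, it yields the joint minimax rate in coverage and replication. For regular channels with parameter-dependent information, we also find the exact quadratic risk of the best coverage design. In the Poisson model we obtain the smallest lossless coverage, with its constant, under both losses. If the tail radius decays as $k^{-r}$, this coverage has order $T^{1/(2r+1)}$, whereas a prefix needs $T^{1/(2r)}$.

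## 1 Introduction

A population target is often a sum over more strata than can be measured. The risk of one prescribed reduction then answers only part of the design question, because another use of the same resources may do much better. We characterize the precision attainable by any reduction that a sequential design can produce. Although the parameter constraint couples the strata, an optimal design can, up to constants, treat each one in isolation.

### 1.1 Motivating settings

**Validation across sites.** A multi-site study may have a free surrogate at every site, a fee for opening a site to chart review, and a price per chart. Findings at one site can influence which site is opened next. The target may be an average effect, or a nonlinear summary such as the number of sites above a threshold.

**Audits across operating conditions.** A classifier audit divides its labels between new conditions and repeated checks of conditions already covered. A fixed list of conditions leaves the others unidentified. A random list converts that ambiguity into sampling variance, at the cost of amplifying label noise.

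### 1.2 Statistical problem and contribution

Zhu, Shao, Liu and Hu (2026) compare a reduced experiment with the full one through the ratio of minimax absolute risks,
$$\Lambda_T(Q)=R_F^*(T)/R_E^*(T).$$
They call the target *accessible* if this ratio is bounded, and the reduction *lossless* if it tends to one. Their reductions retain the first $k_T$ coordinates, and their targets are linear. They characterize accessibility for Gaussian channels. Under local asymptotic normality (LAN) and a uniform estimation condition, they express the exact risk as the maximum of the scalar risk of Tetenov (2012) over a noise–radius frontier. They also show that a positive root-$T$ ambiguity can be lossless. Two questions remain. What decides accessibility for general channels and targets? How much coverage is needed when the reduction itself is optimized?

For linear functionals in convex models, a modulus of continuity determines the risk up to constants (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Duality between lower bounds and additive estimators was developed by Valiant and Valiant (2011) for distribution properties. The closest general result is that of Polyanskiy and Wu (2021), who treat separable functionals of $n$ parameters under quadratic loss, with every parameter observed through the same fixed channel. Their modulus never falls below order $n^{-1/2}$, even for a noiseless channel. It therefore does not describe precisely measured strata, which accessibility requires.

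For sequential designs, Lee and Valiant (2021) reduce fully adaptive algorithms to single-coin rules when estimating a mixing proportion in a population of coins. Such a reduction is not automatic. Heinrich (2024) shows that adaptivity improves the error of mean computation over mixed-norm balls by a power of the number of queries.

**Separability and accessibility.** Theorem 1 holds for every dominated product experiment, additive target, additive budget and stratum-wise price schedule. Any sequential procedure is matched, up to universal constants, by one that passes no information between strata and adds its local estimates. The result is nonasymptotic and has no remainder term. Corollary 2 gives the resulting accessibility criterion.

**Coverage requirements and exact risk.** Theorem 3 evaluates the criterion in the Gaussian benchmark and separates the costs of coverage and replication. Theorem 5 gives the exact coupled quadratic risk of the best coverage design, and Corollary 6 gives the smallest lossless Poisson coverage.

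The gain of $k^{-1/2}$ from randomization is classical in numerical integration (Bakhvalov, 1959; Mathé, 1995). The estimator in Theorem 5 is that of Horvitz and Thompson (1952), with inclusion probabilities of ridge-leverage form (compare Bach, 2017). Godambe and Joshi (1965) give optimality bounds within the class of unbiased estimators. Our lower bounds apply to all estimators and all sequential designs.

## 2 Experiment and local difficulty

There are finitely or countably many strata. Stratum $j$ has a state $\theta_j$ in an arbitrary set $\mathcal X_j$, a target contribution $f_j:\mathcal X_j\to\mathbb R$ and an energy $e_j:\mathcal X_j\to[0,\infty)$. A reference state $0$ satisfies $f_j(0)=e_j(0)=0$. The target and parameter class are
$$Q(\theta)=\sum_jf_j(\theta_j),\qquad \Theta(B)=\Big\{\theta:\sum_je_j(\theta_j)\le B,\ \sum_j|f_j(\theta_j)|<\infty\Big\}.$$
The Sobolev ball $\Theta_\beta(L)=\{\|\theta\|_\beta\le L\}$ has $e_j(x)=j^{2\beta}x^2$ and $B=L^2$. Weighted power budgets, sparsity constraints and rectangles are also included.

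Stratum $j$ offers finitely many measurements $Y_j=(Y_{j1},\dots,Y_{jd_j})$ with values in standard Borel spaces. Their joint law $P_{j,\theta_j}$ is arbitrary, except that each family $\{P_{j,x}\}_x$ is dominated. The vectors $Y_j$ are independent. Reading the measurements in a set $A$ has price $c_j(A)\in[0,\infty)$, with $c_j(\varnothing)=0$. A fixed reduction is the case in which only reduced measurements are offered and all prices are zero.

A *procedure* reads measurements one at a time, possibly without end. Each choice may depend on all earlier readings and on an independent random seed. The procedure reports $\widehat Q$ and pays $\mathsf C=\sum_jc_j(A_j)$, where $A_j$ is the set read in stratum $j$. For $1\le\alpha\le2$, put
$$R_\alpha(K,B)=\inf\ \sup_{\theta\in\Theta(B)}\big(\mathbb E_\theta|\widehat Q-Q(\theta)|^\alpha\big)^{1/\alpha}.$$
The infimum is over procedures with $\mathbb E_\theta\mathsf C\le K$ throughout $\Theta(B)$.

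A *local rule* is a procedure confined to one stratum. It reports $\widehat f_j$, with error $\xi_j=\widehat f_j-f_j(\theta_j)$. A procedure is *separable* if it runs independent local rules and reports $\sum_j\widehat f_j$. Write $R_\alpha^{\rm sep}$ for the minimax risk among separable procedures.

Let $\phi(z)=\min(z^2,|z|^\alpha)$. For $t,K,B>0$, the *local difficulty* of stratum $j$ is
$$D_j(t,K,B)=\inf_{\text{local rules}}\ \sup_{x:\,e_j(x)\le B}\Big\{\mathbb E_x\phi\Big(\frac{\xi_j}{t}\Big)+\frac{|\mathbb E_x\xi_j|}{t}+\frac{\mathbb E_xc_j(A_j)}{K}-\frac{e_j(x)}{B}\Big\}.\tag{1}$$
The expression in braces is $+\infty$ if $\xi_j$ is not integrable. It charges for dispersion, bias and price, and gives credit for the energy that the state uses. Taking $x=0$ shows that $D_j\ge0$. Define
$$\tau(K,B)=\inf\Big\{t>0:\sum_jD_j(t,K,B)\le1\Big\}.$$

## 3 Global risk from local problems

**Theorem 1 (Separability).** *There is a universal constant $C$ such that, for every model of Section 2, all $K,B>0$ and all $\alpha\in[1,2]$,*
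$$R_\alpha^{\rm sep}(4K,B)\le C\,\tau(K,B),\qquad \tau(CK,B)\le C\,R_\alpha(K,2B).\tag{2}$$
*In particular,*
$$R_\alpha^{\rm sep}(4CK,B)\le C^2R_\alpha(K,2B).$$
*If $e_j\le B$ on $\mathcal X_j$ for every $j$, the left side of the first inequality in (2) may be replaced by $R^{\rm sep}_\alpha(4K,2B)$.*

Sequential decisions within a stratum may be essential, and (1) optimizes over them. Coordination between strata changes only constants. If each stratum offers one measurement, a separable design is nonadaptive: it includes the strata independently, with fixed probabilities. This is consistent with the examples of Heinrich (2024), whose constraint is additive over the rows of a matrix but not over its entries.

**Corollary 2 (General accessibility criterion).** *Take $\alpha=1$, let the model depend on $T$, and let $s_T,K_T>0$. The following are equivalent.*

*(a) For every $B$ there is $M$ such that $R_1(MK_T,B)\le Ms_T$ for all large $T$.*

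*(b) For every $B$ there is $M$ such that $\sum_jD_j(Ms_T,MK_T,B)\le1$ for all large $T$.*

*For a fixed reduction on $\Theta(2B)$, with all $e_j\le B$ and $0<R_E^*<\infty$, one has $\Lambda_T(Q)\asymp\tau_F/\tau_E$ with universal constants. Here $\tau_F$ and $\tau_E$ are the zero-price values of $\tau(\cdot,B)$ in the two experiments.*

*Proof.* The second inequality in (2), with (a) applied at $2B$, gives (b). The first gives the converse. For the last assertion, apply the final sentence of Theorem 1 and the second inequality to each experiment. ∎

When $s_T$ is the order of the full-experiment risk, (a) is accessibility at price $O(K_T)$. Some change of budget in Theorem 1 is unavoidable if one stratum can use all of it.

**Example 1 (The budget cannot be held fixed).** Take $n$ strata with states $0,\circ,+,-$, energies $0,1/n,1,1$ and contributions $0,0,1,-1$. A free measurement shows whether the state is nonzero, and a measurement of price one shows the state. Paying only when exactly one stratum is nonzero gives $R_1(1,1)=0$. A separable procedure must meet its price limit at $(\circ,\dots,\circ)$. Some stratum is therefore examined, when nonzero, with probability at most $K/n$. Comparing its states $+$ and $-$ gives $R_1^{\rm sep}(K,1)\ge1-K/n$.

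**Matching upper and lower bounds.** The upper bound adds the local inequalities. For the lower bound, duality supplies two priors in each stratum. Their two products may be easy to distinguish, so we interpolate between them with one random parameter shared by all strata. Given the data, an accurate procedure forces the posterior mean of the target to vary slowly with this parameter. Its slope is at most of the order of the square root of the observed information. A local bias correction gains an amount proportional to the information itself, which absorbs the slope. A product supermartingale transfers this pathwise comparison to the local values. Supplementary Section A gives the proof.

## 4 Gaussian benchmark: coverage and replication

Let $Q=\sum_jq_j\theta_j$ on $\Theta_\beta(L)$, where $\beta>0$, $q_j\asymp j^{-\gamma}$ and $\gamma>1/2$. Put $r=\beta+\gamma-1/2$. Stratum $j$ offers $T$ independent labels with law $N(\theta_j,\sigma_j^2)$, where $\sigma_j\asymp j^a$ and $a\ge0$. Let $R(k,N,T)$ be the minimax absolute risk when, in expectation, at most $k$ strata are opened and at most $N$ labels are read.

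**Theorem 3 (Joint rate).** *Uniformly over $N,T\ge2$ and $1\le k\le N\le kT$,*
$$R(k,N,T)\asymp\psi_1(T)+\psi_2(N)+k^{-(r+1/2)},$$
*where*
$$\psi_1(T)=\begin{cases}T^{-1/2},&a<\gamma-\frac12,\\ (T^{-1}\log T)^{1/2},&a=\gamma-\frac12,\\ T^{-r/(2\beta+2a)},&a>\gamma-\frac12,\end{cases}\qquad \psi_2(N)=\begin{cases}N^{-1/2},&a<\gamma-1,\\ N^{-1/2}\log N,&a=\gamma-1,\\ N^{-r/(2\beta+2a+1)},&a>\gamma-1.\end{cases}$$

The term $\psi_1$ is the high-resolution rate of Zhu et al. (2026, Theorem 1). The other terms are the costs of limited labels and limited coverage. Supplementary Section B gives the proof. Full observation with unit noise has risk of order $T^{-1/2}$, so setting $N=k_TT$ gives the following requirement.

**Corollary 4 (Minimum accessible coverage).** *Some design opening $k_T\ge1$ strata on average makes the target accessible if and only if $a<\gamma-1/2$ and*
$$k_T\gtrsim T^{\max\{1/(2r+1),\ (1+a-\gamma)/r\}}.$$

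Both exponents are smaller than the prefix exponent $1/(2r)$. The first pays for variation between strata. The second pays for the label noise amplified by inverse-probability weighting.

## 5 Statistical design: exact risk and losslessness

### 5.1 The frontier under optimal coverage

Keep the Sobolev ball and the linear target. Assume
$$q_j\sim c_qj^{-\gamma},\qquad c_q\ne0,\qquad \gamma>\tfrac12,\qquad (2\gamma-1)(2r+1)>1.\tag{3}$$
The last condition holds whenever $\gamma\ge1$. It says that the first exponent in Corollary 4 dominates when $a=0$. Opening coordinate $j$ reveals an independent draw from $P_{j,T,\theta_j}$. We assume the following.

- **(E1)** The functions $\nu_j$ are positive and continuous on $|x|\le Lj^{-\beta}$, and bounded uniformly in $j$.
- **(E2)** Each coordinate is LAN at rate $\sqrt T$ at every interior point $x$, with information $1/\nu_j(x)$.
- **(E3)** There are unbiased coordinate estimators $\widehat\theta_j$ with variance $\nu_j(\theta_j)/T$. Under any sequence $x_T\to x$, they satisfy $\sqrt T(\widehat\theta_j-x_T)\Rightarrow N\{0,\nu_j(x)\}$.

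Write $V(u)^2=\sum_jq_j^2\nu_j(u_j)$. For standard normal $Z$, let $c_0=\mathbb E|Z|$ and $G(v,z)=\mathbb E|vZ+z|$. Define
$$H(b)=\sup_{u\in\Theta_\beta(L)}G\Big\{V(u),\,b\sqrt{1-\|u\|_\beta^2/L^2}\Big\},$$
$$H_2(b)^2=\sup_{u\in\Theta_\beta(L)}\Big\{V(u)^2+b^2\big(1-\|u\|_\beta^2/L^2\big)\Big\}.$$
The function $H$ is the prefix risk envelope of Zhu et al. (2026, Theorem 4). Put
$$\rho=2r+1,\qquad \kappa=\int_0^\infty\frac{dy}{1+y^\rho}=\frac{\pi/\rho}{\sin(\pi/\rho)}.$$
Let $R^{\rm cov}_\alpha(T,k)$ be the minimax $L^\alpha$ error over all procedures that never open more than $k$ coordinates.

**Theorem 5 (Coupled risk of the best design).** *Assume (3) and (E1)–(E3). If*
$$\sqrt T\,L|c_q|\,(\kappa/k_T)^{\rho/2}\to b\in(0,\infty),$$
*then*
$$\sqrt T\,R_2^{\rm cov}(T,k_T)\to H_2(b),$$
*and every limit point of $\sqrt T\,R_1^{\rm cov}(T,k_T)$ lies in $[c_0H_2(b),H(b)]$. The upper bounds are attained by nonadaptive designs. The same statements hold for full observation, with $b=0$.*

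Up to negligible corrections, the design opens coordinate $j$ with probability $\{1+(\kappa j/k_T)^\rho\}^{-1}$. Every unit of tail energy then contributes the same sampling variance, wherever it is placed. Supplementary Section C gives the proof.

### 5.2 Poisson lossless coverage

Let coordinate $j$ have law $\operatorname{Pois}\{T(\lambda_{0j}+\theta_j)\}$, with $L<\inf_j\lambda_{0j}\le\sup_j\lambda_{0j}<\infty$. Conditions (E1)–(E3) hold with $\nu_j(x)=\lambda_{0j}+x$. Put
$$V_0^2=\sum_jq_j^2\lambda_{0j},\qquad W^2=\sum_jq_j^4j^{-2\beta},\qquad M^2=V_0^2+WL.$$

**Corollary 6 (Minimum lossless coverage).** *Assume (3). Under either absolute or quadratic loss, some design opening at most $k_T$ coordinates is lossless if and only if*
$$\liminf_{T\to\infty}\frac{k_T}{T^{1/\rho}}\ge\kappa\Big(\frac{2Lc_q^2}{W}\Big)^{1/\rho}.$$

*Proof.* By Cauchy–Schwarz, the largest value of $V(u)^2$ on the shell $\|u\|_\beta=s$ is $v^2=V_0^2+Ws$. With $b_c^2=WL/2$, maximization over $s$ gives
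$$H_2(b)^2=M^2+(b^2-b_c^2)_+^2/b^2.$$
Thus $b>b_c$ is lossy under both losses, and $b\le b_c$ is lossless under quadratic loss.

For absolute loss we follow Zhu et al. (2026, Corollary 10) and use $G(v,z)\le c_0\{v+z^2/(2v)\}$. At $z^2=b_c^2(1-s^2/L^2)$, this bound is at most $c_0M$ provided $(L+s)/(2L)\le2v/(M+v)$. Since $V_0^2\ge L\sum_jq_j^2\ge WL$,
$$\frac{L+s}{2L}\le\frac{v^2}{M^2}\le\frac{2v}{M+v}.$$
Hence $H(b_c)=c_0M$. Solving $b=b_c$ for $k_T$ gives the constant. Monotonicity in $k$ extends the conclusion to arbitrary sequences. ∎

The reference configuration of Zhu et al. has $q_j=j^{-3/2}$, $\beta=1/2$, $\lambda_{0j}=1$ and $L=0.8$. A lossless prefix needs about $0.810\,T^{1/3}$ coordinates. The minimum over all sequential designs is about $1.248\,T^{1/4}$.

## 6 Discussion

Under an additive budget, accessibility can be checked one stratum at a time, whatever the channel, target or price schedule. For Sobolev targets, optimizing the reduction lowers the polynomial order of the required coverage, and the lossless plateau persists.

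Three matters are not settled here. The constants in Theorem 1 are not optimized. Above the lossless threshold, Theorem 5 only brackets the absolute-risk constant. When the last condition in (3) fails, we have the Gaussian rate but no exact constant.

## References

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.* 18(21), 1–38.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation: *J. Complexity* 31 (2015), 502–516.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Drucker, A. (2012). Improved direct product theorems for randomized query complexity. *Comput. Complexity* 21, 197–244.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 42–47.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. *Ann. Math. Statist.* 36, 1707–1722.

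Heinrich, S. (2024). Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47, 663–685.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* 37, 2278–2300.

Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *Proc. SODA*. arXiv:1904.09228.

Mathé, P. (1995). The optimal error of Monte Carlo integration. *J. Complexity* 11, 394–415.

Polyanskiy, Y. and Wu, Y. (2021). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Tetenov, A. (2012). Measuring precision of statistical inference on partially identified parameters. Working paper.

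Valiant, G. and Valiant, P. (2011). The power of linear estimators. *Proc. FOCS*, 403–412.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhu, Y., Shao, J., Liu, D. and Hu, X. (2026). Resolution is not accessibility: coupled minimax risk for reduced statistical experiments. arXiv:2611.02914.

---

# Supplementary Material

| Main result | Supplement | Main technical role |
|---|---|---|
| Theorem 1 | §A | duality and a direct-sum inequality for sequential designs |
| Theorem 3 | §B | evaluation of the Gaussian local difficulty |
| Theorem 5 | §C | equalizing design and a prior that is hard for every opened set |

Constants $c$ and $C$ may change between occurrences. In Section A they are universal.

## A Separability: proof of Theorem 1

### A.1 The separable procedure

We use four properties of $\phi$:
$$\begin{gathered}\phi(y+z)\le2\phi(y)+2\phi(z),\qquad \phi(\mathbb EX)\le2\mathbb E\phi(X),\\ |z|\le\sqrt{\phi(z)}+\phi(z),\qquad \phi(z/s)\le\phi(z)/s\quad(s\ge1).\end{gathered}\tag{A.1}$$
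The first holds because $\sqrt\phi$ is increasing and concave on $[0,\infty)$. For the second, consider the function equal to $z^2$ on $[-1,1]$ and to $1+2(|z|^\alpha-1)/\alpha$ elsewhere. It is convex and lies between $\phi$ and $2\phi$. The other two properties are immediate.

**Lemma A.1.** *Let $\xi_j$ be independent, with $\sum_j\mathbb E\phi(\xi_j)\le s$ and $\sum_j|\mathbb E\xi_j|\le s$, where $s\le4$. Then $\sum_j\xi_j$ converges almost surely and has $L^\alpha$ norm at most $C\sqrt s$.*

*Proof.* Put $\xi_j'=\xi_j1\{|\xi_j|\le1\}$ and $\xi_j''=\xi_j-\xi_j'$. Then $\sum_j\mathbb E\xi_j'^2\le s$ and $\sum_j|\mathbb E\xi_j'|\le2s$. So $\sum_j\xi_j'$ converges and has $L^2$ norm at most $\sqrt s+2s$. The number $n$ of nonzero $\xi_j''$ has mean at most $s$. By independence,
$$\mathbb E\Big|\sum_j\xi_j''\Big|^\alpha\le\mathbb E\Big[n\sum_j|\xi_j''|^\alpha\Big]\le(1+s)s.\qquad∎$$

Take $t>\tau(K,B)$, and choose local rules whose values in (1) sum to at most $2$. If $e_j(\theta_j)\le B$ for all $j$ and $\sum_je_j(\theta_j)\le2B$, then
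$$\sum_j\big\{\mathbb E\phi(\xi_j/t)+|\mathbb E\xi_j|/t+\mathbb Ec_j(A_j)/K\big\}\le4.$$
The expected price is at most $4K$, and Lemma A.1 bounds the error by $Ct$. This proves the first inequality in (2) and the last sentence of Theorem 1.

### A.2 Marked priors and duality

From now on, normalize $B=1$ and discard states with $e_j>1$. A *marked prior* $G_j$ is a finitely supported law of $(\theta_j,m_j)\in\mathcal X_j\times\{-1,1\}$ with $\mathbb Em_j=0$. Given this pair, $Y_j$ has law $P_{j,\theta_j}$. The score of a local rule and the value of the prior are
$$Z_j=\phi(\xi_j)+m_j\xi_j+c_j(A_j)\ge-\tfrac14,\qquad v_j(G_j)=\inf_{\text{local rules}}\mathbb EZ_j.$$
The value is concave in $G_j$. It is zero at the *null prior*, which has $\theta_j=0$ and a fair mark.

**Lemma A.2.** *Let $\lambda>0$, and suppose $D_j^*=\sup_G\{v_j(G)-\lambda\mathbb E_Ge_j\}$ is finite. Then some local rule satisfies*
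$$\mathbb E_x\phi(\xi_j)+|\mathbb E_x\xi_j|+\mathbb E_xc_j(A_j)\le8D_j^*+4\lambda e_j(x)\quad\text{for all }x.$$

*Proof.* Drop the index $j$. Allow reports in $[-\infty,\infty]$, and extend $Z$ by its limits. A rule induces a Markov kernel from the full measurement vector $y$ to the compact metric space of pairs (ordered list read, report). Modulo null sets of a dominating probability, all such kernels form a convex weak\* compact set.

A kernel comes from a rule exactly when two conditions hold for every list $s$:

- its restriction to outcomes with list $s$ depends only on $y_s$;
- for every $i$, the probability that the list begins with $(s,i)$ depends only on $y_s$.

Ratios of these probabilities recover the rule. The conditions are linear and weak\* closed, so the rules form a compact convex set.

For each $G$ and integer $n$, the payoff $\mathbb E_G\min(Z,n)-\lambda\mathbb E_Ge$ is a continuous affine function of the rule. A convex combination of two such payoffs is dominated by a third. Under these conditions, the minimum over rules and the supremum over payoffs commute (Fan, 1953, Theorem 2). By monotone convergence, one rule satisfies $\mathbb E_GZ\le D^*+\lambda\mathbb E_Ge$ for all $G$.

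Apply this to the uniform law on $\{(x,m),(0,-m)\}$, for both signs $m$. The report is then finite and integrable, and
$$\mathbb E_x\phi(\xi)+\mathbb E_0\phi(\xi)+|\mathbb E_x\xi-\mathbb E_0\xi|+\mathbb E_xc(A)\le2D^*+\lambda e(x).$$
Subtract $\mathbb E_0\xi$ from the report. By (A.1), the new dispersion is at most $2\mathbb E_x\phi(\xi)+4\mathbb E_0\phi(\xi)$, which proves the claim. ∎

### A.3 A direct-sum inequality

For a procedure, put $\mathsf L=|\widehat Q-Q|+|\widehat Q-Q|^\alpha+\mathsf C$.

**Proposition A.3.** *There are universal constants $\varepsilon\in(0,1)$ and $C_0>0$ with the following property. Suppose some procedure has $\mathbb E_\theta\mathsf L\le\varepsilon$ throughout $\Theta(2)$. Then any marked priors on finitely many strata with $\sum_j\mathbb E_{G_j}e_j\le\varepsilon$ satisfy*
$$\sum_jv_j(G_j)\le C_0.$$

Step 1 below uses the standard device of simulating all strata but one, as in Lee and Valiant (2021). Product potentials like that of Step 2 appear in direct product theorems for query complexity (Drucker, 2012).

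*Proof.* We take $\varepsilon$ small whenever needed. Put the remaining strata at state $0$, and include their measurements in the seed. The procedure then has a bounded number of steps. Let $\mathcal F_n$ be generated by the seed and the first $n$ readings, and let $\mathcal F$ be the final $\sigma$-field.

For $|h|\le1/2$, let $\mathbb P_h$ draw the pairs $(\theta_j,m_j)$ independently from the laws $(1+hm)G_j$. Sampling decisions do not enter the likelihood. Given $\mathcal F_n$, the strata are therefore independent under $\mathbb P_h$, and each is conditioned only on its own readings. Put
$$\mathsf E=\sum_je_j(\theta_j),\qquad X=\mathsf L\,1\{\mathsf E\le2\}+\mathsf E,\qquad M_n=\mathbb E_h(X\mid\mathcal F_n).$$
Then $\mathbb E_hX\le3\varepsilon$.

Define $Z_j^h=Z_j/(1+hm_j)$, so that $\mathbb E_hZ_j^h=\mathbb E_0Z_j$ for every local rule. Let $U_j(A)$ be the least conditional expectation of $Z_j^h$ attainable after reading $A$. It is defined by backward induction:
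$$U_j(A)=\min\Big\{\inf_{\widehat f}\mathbb E_h(Z_j^h\mid Y_{j,A}),\ \min_{i\notin A}\mathbb E_h\big[U_j(A\cup\{i\})\mid Y_{j,A}\big]\Big\}.$$
In the first term, the rule stops at $A$ and reports $\widehat f$. These variables are bounded, and $U_j(\varnothing)=v_j(G_j)$. Write $U_{j,n}$ for the value at the set read by time $n$.

*Step 1: no single value is large.* We claim that
$$U_{j,n}\le4M_n\quad\text{whenever}\quad\mathbb P_h\{\mathsf E-e_j(\theta_j)\le1\mid\mathcal F_n\}\ge\tfrac12.\tag{A.2}$$
Condition also on the states and all measurements of the other strata. Continuing the procedure and reporting $\widehat Q-\sum_{i\ne j}f_i(\theta_i)$ is then a local continuation for stratum $j$, with $Z_j^h\le2\mathsf L$. So $U_{j,n}$ is at most the conditional mean of $2\mathsf L$.

The event $\{\mathsf E-e_j(\theta_j)\le1\}$ is determined by the other strata. On it, $\mathsf E\le2$ and hence $\mathsf L\le X$. Integrating over this event proves (A.2).

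*Step 2: a product supermartingale.* For $0<\eta\le1/2$, put
$$\Pi_n=\prod_j(1-\eta U_{j,n}),$$
and let $\Pi_\infty$ be its final value. If $M_n\le1/4$, Markov's inequality and (A.2) give $U_{j,n}\le1$ for all $j$, so every factor is at least $1/2$. This holds at $n=0$. The next reading changes one factor and does not increase its conditional mean.

Let $\sigma$ be the first time at which $M_n>1/4$, or $\Pi_n\ge1/2$, or the procedure ends. Then
$$\mathbb E_h\Pi_\sigma\le\Pi_0\le\exp\Big\{-\eta\sum_jv_j(G_j)\Big\}.$$
The last step may make the product negative. Suppose $\sigma\ge1$, and that this step reads stratum $j$. The other factors have product in $(0,1]$, because $\Pi_{\sigma-1}<1/2$. The conditional law of the other strata has not changed, so (A.2) still applies to $j$ at time $\sigma$. Hence $\Pi_\sigma\ge-2M_\sigma$, and $\mathbb E_h\Pi_\sigma^+\le\Pi_0+6\varepsilon$.

Doob's inequality gives $\mathbb P_h(\max_nM_n>1/4)\le12\varepsilon$. Outside that event, $\Pi_\infty\ge1/2$ implies $\Pi_\sigma\ge1/2$. Therefore
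$$\mathbb P_h(\Pi_\infty\ge\tfrac12)\le2\exp\Big\{-\eta\sum_jv_j(G_j)\Big\}+24\varepsilon.\tag{A.3}$$

*Step 3: posterior dispersion.* Now draw $h$ uniformly from $[-1/2,1/2]$, and write $\mathbb P$ and $\mathbb E$ for the joint law. Let
$$\mathcal G=\big\{\mathbb E(X\mid\mathcal F)\le36\varepsilon,\quad \mathbb P(|h|\le\tfrac14\mid\mathcal F)\ge\tfrac14\big\}.$$
The second condition has probability at least $1/3$, and the first fails with probability at most $1/12$. Thus $\mathbb P(\mathcal G)\ge1/4$. Fix data in $\mathcal G$. The price $\mathsf C$ is determined by the data, and $\mathbb P(\mathsf E>2\mid\mathcal F)\le18\varepsilon$. Hence $\mathsf C\le1$.

Write $\langle\cdot\rangle_h=\mathbb E_h(\cdot\mid\mathcal F)$, abbreviate $f_j=f_j(\theta_j)$, and put
$$\bar m_j=\langle m_j\rangle_0,\qquad I=1+\sum_j\bar m_j^2,\qquad w_j(h)=\big\langle\phi(f_j-\langle f_j\rangle_h)\big\rangle_h.$$
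Relative to $h=0$, the posterior of $(\theta_j,m_j)$ given $h$ has density
$$(1+hm_j)/(1+h\bar m_j)\in[1/3,3].$$

Choose $h_0$ with $\langle X\rangle_{h_0}\le36\varepsilon$. Take independent posterior draws $\theta,\theta'$ at $h_0$, and set
$$\Delta_j=f_j(\theta_j)-f_j(\theta_j'),\qquad S=\sum_j\Delta_j^2,$$
$$\bar e_j=\max\{e_j(\theta_j),e_j(\theta_j')\},\qquad \Omega=\Big\{\sum_j\bar e_j\le2\Big\}.$$
On $\Omega$ we have $|\sum_j\Delta_j|^\alpha\le2(X+X')$, where $X'$ is $X$ evaluated at $\theta'$. Exchanging $\theta_j$ and $\theta_j'$ preserves both the law and $\Omega$, and reverses the sign of $\Delta_j$. Khintchine's inequality therefore gives $\langle S^{\alpha/2}1_\Omega\rangle_{h_0}\le C\varepsilon$.

Consider the event
$$\Omega_j=\Big\{\sum_{i\ne j}\Delta_i^2\le1,\ \sum_{i\ne j}\bar e_i\le1\Big\}.$$
It is contained in $\Omega$ and independent of $\Delta_j$. By Markov's inequality, its probability is at least $1-C\varepsilon\ge1/2$. Moreover,
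$$\sum_j\phi(\Delta_j)1_{\Omega_j}\le2S^{\alpha/2}1_\Omega.$$
This is clear if at most one $\Omega_j$ occurs. If two occur, then $S\le2$ and the left side is at most $S$.

It follows that $\sum_j\langle\phi(\Delta_j)\rangle_{h_0}\le C\varepsilon$. Replacing $h_0$ by any $h$ multiplies each term by at most $81$. By (A.1) and Lemma A.1, for every $h$,
$$\sum_jw_j(h)\le C\varepsilon\le1,\qquad \big\langle|Q-\mu(h)|\big\rangle_h\le C\sqrt\varepsilon,\qquad\text{where }\mu(h)=\langle Q\rangle_h.\tag{A.4}$$

*Step 4: posterior slope.* Let $g_j=\langle m_j(f_j-\langle f_j\rangle_0)\rangle_0$. By (A.1) and (A.4), $|g_j|\le2\sqrt{w_j(0)}$, so $\sum_jg_j^2\le4$. Direct calculation gives
$$\mu(h)=\mu(0)+h\sum_j\frac{g_j}{1+h\bar m_j},\qquad \mu'(h)=\sum_j\frac{g_j}{(1+h\bar m_j)^2}.$$
By Cauchy–Schwarz, each of these two sums differs from $\sum_jg_j$ by at most $C\sqrt I$.

The posterior density of $h$ is $p(h)\propto\prod_j(1+h\bar m_j)$, so $(\log p)''\ge-4I$. For $|h|\le1/4$ and $0\le s\le1/(4\sqrt I)$, this gives
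$$p(h+s)+p(h-s)\ge2e^{-1/8}p(h).$$
Integration in $s$ yields $p(h)\le3\sqrt I$ on $[-1/4,1/4]$.

By (A.4) and the definition of $\mathcal G$,
$$\mathbb P\{|\widehat Q-\mu(h)|>1\mid\mathcal F\}\le C\sqrt\varepsilon\le1/8.$$
The set $\{|h|\le1/4:|\widehat Q-\mu(h)|\le1\}$ thus has posterior mass at least $1/8$, and so Lebesgue measure at least $1/(24\sqrt I)$. Apply the mean value theorem between its smallest and largest points. This gives $|\mu'|\le48\sqrt I$ at some point. Consequently,
$$\sup_{|h|\le1/2}\Big|\sum_j\frac{g_j}{1+h\bar m_j}\Big|\le C\sqrt I.\tag{A.5}$$

*Step 5: a bias-corrected report.* At the final time, consider stopping in stratum $j$ and reporting $\langle f_j\rangle_0-\bar m_j/4$. Then
$$\langle\phi(\xi_j)\rangle_0\le2w_j(0)+\bar m_j^2/8,\qquad\langle m_j\xi_j\rangle_0=-g_j-\bar m_j^2/4.$$
Since $\langle Z_j^h\rangle_h=\langle Z_j\rangle_0/(1+h\bar m_j)$,
$$U_{j,\infty}\le z_j:=\frac{2w_j(0)+c_j(A_j)-g_j-\bar m_j^2/8}{1+h\bar m_j}.$$
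On $\mathcal G$, the bounds (A.4), (A.5) and $\mathsf C\le1$ give, for every $h$,
$$|z_j|\le11,\qquad\sum_jz_j\le C_1\sqrt I-I/12,\qquad\sum_jz_j^2\le C_1I.$$
Here $C_1$ is universal. Choose $\eta=\min\{1/22,\ 1/(24C_1),\ (\log2)/(6C_1^2)\}$. Since $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$,
$$\log\Pi_\infty\ge\eta\big(I/24-C_1\sqrt I\big)\ge-6C_1^2\eta\ge-\log2.$$
Thus (A.3) bounds $\mathbb P_h(\mathcal G)$ for every $h$. Averaging over $h$ gives
$$\tfrac14\le2\exp\Big\{-\eta\sum_jv_j(G_j)\Big\}+24\varepsilon.$$
For $24\varepsilon\le1/8$, the claim follows with $C_0=\eta^{-1}\log16$. ∎

### A.4 Completion of the lower bound

Let $t>R_\alpha(K,2B)$. Measure the target in units of $3t/\varepsilon$, prices in units of $3K/\varepsilon$ and energy in units of $B$. Some procedure then satisfies the hypothesis of Proposition A.3.

Take $\lambda=2C_0/\varepsilon$ in the definition of $D_j^*$. The null prior shows that $D_j^*\ge0$. We claim that $\sum_jD_j^*\le2C_0$. Otherwise, finitely many marked priors satisfy
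$$\sum_jv_j(G_j)>\Gamma:=2C_0+\lambda\sum_j\mathbb E_{G_j}e_j.$$
Mix each $G_j$ with the null prior, keeping weight $2C_0/\Gamma$ on $G_j$. By concavity, the new values sum to at least $2C_0$. The new expected energies sum to at most $2C_0/\lambda=\varepsilon$. This contradicts Proposition A.3.

Put $s=\max(4\lambda,16C_0)\ge1$. Divide the inequality of Lemma A.2 by $s$ and use (A.1). This gives $D_j(s,s,1)\le8D_j^*/s$, and these bounds sum to at most one. In the original units,
$$\tau(3sK/\varepsilon,B)\le3st/\varepsilon,$$
which proves the second inequality in (2). ∎

## B Gaussian benchmark: proof of Theorem 3

Take $\alpha=1$ and $c_j(A)=1\{A\ne\varnothing\}/k+|A|/N$. An expected price of at most one implies both resource limits. The two limits together imply an expected price of at most two. Theorem 1 therefore gives
$$C^{-1}\tau(2C,L^2/2)\le R(k,N,T)\le C\tau(1/4,L^2).$$
It remains to evaluate $\tau(K,B)$ for fixed $K$ and $B$. Put
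$$y_j=\frac{|q_j|\sqrt B\,j^{-\beta}}t,\qquad s_j=\frac{|q_j|\sigma_j}t,\qquad \Psi_j=\min\Big\{y_j^2,\ \frac{s_j^2}T+\frac{s_j}{\sqrt N}\Big\}+\frac{y_j^2\wedge1}k.$$

**Lemma B.1.** *With $C$ depending only on $K$, one has $D_j\le C\Psi_j$ if $\Psi_j\le1/4$, and $\Psi_j\le CD_j$ if $D_j\le1$.*

*Proof.* Drop $j$ and rescale. The state is $x\in[-1,1]$, its energy is $x^2$, the target is $yx$, and the labels are $N(yx,s^2)$.

*Upper bound.* If $y\le1/2$, reporting zero has value at most $\sup_x(y|x|-3x^2/4)\le y^2/3$. Alternatively, open the stratum with probability $p$ and read $n$ labels, where
$$p=\min\{1,\max(y^2,sk/\sqrt N)\},\qquad n=\min\{T,\lceil\max(N/k,s\sqrt N)\rceil\}.$$
Report their mean divided by $p$, or zero if the stratum is unopened. This rule is unbiased, with variance
$$\frac{s^2}{np}+\frac{y^2x^2(1-p)}p\le\frac{s^2}T+\frac s{\sqrt N}+x^2.$$
Its expected price is at most $3(y^2\wedge1)/k+3s/\sqrt N$. Both bounds follow by treating $sk\le\sqrt N$ and $sk>\sqrt N$ separately. The better of the two rules gives $D\le C\Psi$.

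*Lower bound.* Take a rule with value at most $d\in(0,2]$, and put $x_0=\sqrt{d/2}$. For $|x|\le x_0$,
$$\mathbb E_x\phi(\xi)+|\mathbb E_x\xi|\le2d.$$
If $yx_0\le16d$, then $\Psi\le2y^2\le Cd$. Assume therefore that $yx_0>16d$.

The opening probability $p$ does not depend on $x$, and $p\le Kkd$. On the unopened event, the report has the same law at $x_0$ and $-x_0$. On the opened event, (A.1) bounds the integral of $|\xi|$ by $\sqrt{2dp}+2d$. Comparing the two biases gives
$$yx_0(1-p)\le4d+\sqrt{2dp}\le yx_0/4+2x_0\sqrt p.$$
Thus $p\ge\min(1/2,y^2/64)$, and $d\ge c(y^2\wedge1)/k$.

Next compare the states $0$ and $x=z/y$, where $z=16d$. Let $g$ be the report clipped to $[-1,z+1]$. At both states, clipping changes the report by at most $\phi(\xi)$, and $\mathbb Eg^2\le Cd$. The two means of $g$ therefore differ by at least $z-8d=z/2$.

By Cauchy–Schwarz, this difference is at most $C\sqrt d$ times the Hellinger distance between the two transcript laws. The squared distance is at most their Kullback–Leibler divergence, which is $\bar nz^2/(2s^2)$. Here $\bar n\le\min(T,KNd)$ is the expected number of labels at state $0$. Hence $d\bar n\ge cs^2$, which gives $d\ge cs^2/T$ and $d\ge cs/\sqrt N$. ∎

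The lemma shows that $\sum_j\Psi_j\le c$ implies $\sum_jD_j\le1$, which in turn implies $\sum_j\Psi_j\le C$. Now $y_j\asymp j^{-r-1/2}/t$ and $s_j\asymp j^{a-\gamma}/t$. Splitting each minimum at its crossing index gives $\sum_j\Psi_j\asymp\Sigma_1+\Sigma_2+\Sigma_3$, where
$$\Sigma_1=\min_{J\ge0}\Big\{\frac{\sum_{j\le J}j^{2(a-\gamma)}}{t^2T}+\frac{(J+1)^{-2r}}{t^2}\Big\},\qquad \Sigma_2=\min_{J\ge0}\Big\{\frac{\sum_{j\le J}j^{a-\gamma}}{t\sqrt N}+\frac{(J+1)^{-2r}}{t^2}\Big\},$$
$$\Sigma_3=k^{-1}\min\{t^{-1/(r+1/2)},\,t^{-2}\}.$$
These decreasing functions cross any fixed positive level at $t\asymp\psi_1(T)$, $t\asymp\psi_2(N)$ and $t\asymp k^{-(r+1/2)}$, respectively. The largest of the three gives the order of $\tau$. ∎

## C Exact risk: proof of Theorem 5

Write $k=k_T$, so that $k\asymp T^{1/\rho}$.

### C.1 Upper bound

Fix $\delta\in(0,1/3)$. Put $m=(1-3\delta)k/\kappa$, $J=\lfloor\delta k\rfloor$ and $n=\lceil T^{1/(2r)}\log T\rceil$. Select coordinates $j\le n$ independently, with probabilities $p_j=1$ for $j\le J$ and
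$$p_j=\min\Big\{1,\ \frac1{1+(j/m)^\rho}+\frac{\delta k|q_j|}{\sum_{i\le n}|q_i|}\Big\}\qquad(J<j\le n).$$
Report the sum of $q_j\widehat\theta_j/p_j$ over the selected coordinates.

Since $\sum_jp_j\le(1-\delta)k$, more than $k$ coordinates are selected with probability at most $e^{-c\delta^2k}$. In that case, open nothing and report zero. The target is bounded, so this modification adds a negligible amount to the risk.

Let $u$ be $\theta$ truncated at $J$. The scaled error of the unmodified estimator is $\zeta_0+\zeta$, where $\zeta_0=\sqrt T\sum_{j\le J}q_j(\widehat\theta_j-\theta_j)$ is centered and independent of $\zeta$. We have
$$\mathbb E\zeta^2=\sum_{J<j\le n}\frac{q_j^2\nu_j(\theta_j)}{p_j}+T\sum_{J<j\le n}q_j^2\theta_j^2\Big(\frac1{p_j}-1\Big)+T\Big(\sum_{j>n}q_j\theta_j\Big)^2.$$
The first term is at most $C\sum_{j>J}q_j^2+C(\sum_{j\le n}|q_j|)^2/(\delta k)$. It vanishes because (3) gives $(1-\gamma)/r<1/\rho$. The third term is $O(Tn^{-2r})=o(1)$. In the second, use $1/p_j-1\le(j/m)^\rho$ and $q_j^2j^\rho\sim c_q^2j^{2\beta}$. Uniformly over the ball,
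$$\mathbb E\zeta^2\le b_\delta^2\big(1-\|u\|_\beta^2/L^2\big)+o(1),\qquad b_\delta=b(1-3\delta)^{-\rho/2}.$$
Since $\mathbb E\zeta_0^2\le V(u)^2$, the scaled quadratic risk is at most $H_2(b_\delta)^2+o(1)$.

The Wasserstein-1 distance from $\zeta_0$ to $N\{0,V(u)^2\}$ vanishes uniformly. To see this, pass from any parameter sequence to a coordinatewise convergent subsequence. Apply (E3) to finitely many coordinates, and bound the variance of the rest by (E1).

The map $z\mapsto G(v,\sqrt z)$ is concave, because $\partial_yG(v,y)/y=\{2\Phi(y/v)-1\}/y$ is decreasing. Jensen's inequality gives
$$\mathbb E|\zeta_0+\zeta|\le G\{V(u),(\mathbb E\zeta^2)^{1/2}\}+o(1)\le H(b_\delta)+o(1).$$
Both envelopes are Lipschitz in $b$, so letting $\delta\downarrow0$ proves the upper bounds.

### C.2 Lower bound

Fix a finitely supported $u$ and $A>0$ with $\|u\|_\beta^2+A^2<L^2$. Take a large fixed $J$ beyond the support of $u$, with $q_j\ne0$ for $j\ge J$. Put
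$$V_J^2=\sum_{j\le J}q_j^2\nu_j(u_j),\qquad m=k/\kappa,\qquad p_j=\{1+(j/m)^\rho\}^{-1}.$$
All remaining sums are over $j>J$. Integral approximation gives $\sum p_j=k+O(1)$ and $m^{-1}\sum p_j(1-p_j)\to w\in(0,\infty)$.

**The prior.** For signs $\epsilon_j$, define the tail by
$$q_j\theta_j=\lambda p_j\epsilon_j/\sqrt m,\qquad \lambda=A|c_q|m^{-\rho/2}/\sqrt w.$$
Since $p_j^2j^\rho=m^\rho p_j(1-p_j)$, the tail energy tends to $A^2$, whatever the signs. Also $T\lambda^2w\to(Ab/L)^2$. Let the first $J$ coordinates be $u+v/\sqrt T$, with $v$ in a fixed finite set. All these parameters lie in the ball for large $T$.

Draw $h\sim N(0,\sigma^2)$, conditioned on $|h|\le m^{1/7}$. Given $h$, draw independent signs with means $h(1-p_j)/\sqrt m$. Give the procedure the first $J$ observations free, and reveal the exact sign of each tail coordinate it opens. This can only lower the risk.

Let $S$ be the opened tail set, so that $|S|\le k$. Put
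$$I_1=\frac1m\sum_{j\in S}(1-p_j)^2,\qquad I_2=\frac1m\sum_{j\notin S}p_j(1-p_j),\qquad I_3=\frac1m\sum_{j\notin S}p_j^2.$$
All three are at most $\kappa$.

**The posterior.** Let $X=m^{-1/2}\sum_{j\in S}(1-p_j)\epsilon_j$. For any sequential design, the likelihood of $h$ is proportional to
$$\prod_{j\in S}\Big\{1+\frac{h(1-p_j)\epsilon_j}{\sqrt m}\Big\}=\exp\{hX-h^2I_1/2+O(m^{-1/14})\}.$$
Given $h$, the variable $X-hI_1$ is the final value of a martingale with variance at most $\kappa$. Hence $X=O_p(1)$. The posterior of $h$ is therefore within $o_p(1)$, in total variation, of a normal law with variance $(I_1+\sigma^{-2})^{-1}$.

Given $h$ and the data, $m^{-1/2}\sum_{j\notin S}p_j\epsilon_j$ is a sum of independent terms bounded by $m^{-1/2}$. Its mean is $hI_2$ and its variance is $I_3+o(1)$. By the Lindeberg theorem, its bounded-Lipschitz distance from $N(hI_2,I_3)$ vanishes uniformly.

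After subtracting a statistic, the posterior law of the scaled tail target is thus within $o_p(1)$ of a centered normal law with variance
$$T\lambda^2\Big\{I_3+\frac{I_2^2}{I_1+\sigma^{-2}}\Big\}.$$
The inequality $x^2/y\ge2x-y$ gives, for every opened set,
$$\begin{aligned}I_3+\frac{I_2^2}{I_1+\sigma^{-2}}&\ge I_3+2I_2-I_1-\sigma^{-2}\\&=\frac{\sum(2p_j-p_j^2)-|S|}m-\sigma^{-2}\ \ge\ w-\sigma^{-2}-o(1).\end{aligned}$$
The bound depends on $S$ only through its size. For any $a_0<Ab/L$, the normal variance is therefore at least $a_0^2$ once $\sigma$ and then $T$ are large.

**Adding the sampling noise.** Let $\ell(z)=\min(|z|^\alpha,M_0)$ and $\bar\ell(z)=\mathbb E\ell(z+a_0Z)$. Subtract the centering statistic from the estimator, and add independent normal noise carrying the variance in excess of $a_0^2$. The tail prior does not depend on $v$. The result is therefore a randomized estimator of $\sum_{j\le J}q_j\theta_j$ based on the first $J$ observations. Its scaled $\bar\ell$-risk differs by $o(1)$ from the original scaled $\ell$-risk averaged over the tail prior.

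The loss $\bar\ell$ is symmetric and nondecreasing in $|z|$. For such a loss, the local asymptotic minimax theorem bounds the limiting maximum risk below by the efficient normal risk, after a supremum over finite sets of $v$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). By (E2),
$$\liminf_{T\to\infty}\big\{\sqrt T\,R_\alpha^{\rm cov}(T,k_T)\big\}^\alpha\ge\mathbb E\bar\ell(V_JZ)=\mathbb E\,\ell\Big(\sqrt{V_J^2+a_0^2}\;Z\Big).$$
Let $M_0\to\infty$, $J\to\infty$, $a_0\uparrow Ab/L$ and $A^2\uparrow L^2-\|u\|_\beta^2$. Finitely supported interior points are dense in the ball, and $V$ is continuous. Taking the supremum over $u$ gives the lower bound $H_2(b)$ for $\alpha=2$ and $c_0H_2(b)$ for $\alpha=1$.

For full observation, the same argument with zero tail gives the lower bounds at $b=0$. The upper bounds follow from Section C.1 by letting $b\downarrow0$. ∎
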